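# Scheduling Opportunistic Links with Reconfiguration Delays: Speedup Two Is the Threshold in Slotted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Setting up an optical link takes as long as sending many packets, so reconfigurable datacenters hold each matching for a slot in which a link carries a whole bundle. We determine the speedup that online scheduling needs in this setting. We consider slotted two-tiered hybrid networks with weighted unit-size packets, in which links between the same two racks have equal capacity. We give a deterministic algorithm that is $O(\varepsilon^{-2}\log(2/\varepsilon))$-competitive for total weighted latency at speed $2+\varepsilon$. At every fixed speed below $2$, every randomized algorithm has ratio $\Omega(\log n)$ on an $n\times n$ switch, even for unit weights. In continuous time, if the reconfiguration delay $\delta$ is a multiple of the packet transmission times, speed $4+\varepsilon$ gives mean latency $O_\varepsilon(\text{optimum}+\delta)$, and no speed below $2$ does. Our lower bound also shows that the speedup threshold $2$ of Kulkarni, Schmid and Schmidt is optimal among algorithms that dispatch packets on arrival.

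## I. Introduction

Reconfigurable datacenters connect racks by optical links that can be redirected to follow the traffic. In a two-tiered design such as ProjecToR [2], each rack owns several transmitters and receivers, and a scheduler must decide online how to pair them. Kulkarni, Schmid and Schmidt [1] gave a stable-matching algorithm for this task that is $O(1/\varepsilon)$-competitive for weighted latency at speed $2+\varepsilon$. They asked whether such bicriteria guarantees are optimal, and whether randomization helps.

Their model, like that of Dinitz and Moseley [3], allows the matching to change for free after every packet. In hardware, changing the matching is the expensive operation, and it pays off only if many packets share one setup. This changes the nature of the problem, because a packet no longer represents a fixed amount of work. An offline schedule may serve with one setup a set of packets on which an online algorithm spends many. Even a single transmitter now contains broadcast scheduling as a special case.

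Known guarantees with reconfiguration delays concern throughput [5], [6] or stochastic traffic [7]. To our knowledge, no constant-competitive algorithm for latency in such networks was known at any constant speed.

### A. Our Contribution

We study a slotted model in which each link of the current matching carries a bundle of packets. Packets have unit size and arbitrary weights of at least $1$. Bundle capacities may depend on the pair of racks, and fixed links may be present.

- **Speed $2+\varepsilon$ suffices.** A deterministic algorithm is $O(\varepsilon^{-2}\log(2/\varepsilon))$-competitive, independently of the network, the capacities and the weights (Theorem 1).
- **No speed below $2$ suffices.** Every randomized algorithm then has ratio $\Omega(\log n)$, already on a single-tier $n\times n$ switch with unit weights (Theorem 2).
- **Continuous time.** Let the offline schedule set up links asynchronously, with a delay $\delta$ that is a multiple of the packet times, and hold them for any duration. Suppose the algorithm reconfigures $s_1$ times faster and transmits $s_2$ times faster. Mean latency $O(\text{optimum}+\delta)$ is achievable if $1/s_1+1/s_2<1/2$. It is impossible if $s_1<2$, whatever $s_2$ is (Corollary 1 and Theorem 2).
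- **The model of [1].** Even without reconfiguration delays, no algorithm that assigns packets to links on arrival is constant-competitive at a speed below $2$, with or without randomization (Theorem 3). The algorithm of [1] is of this kind.

Our upper bound does not cover two features of [1]: different rates among the links of one rack pair, and access delays inside a rack.

### B. Overview of the Algorithm and Techniques

The algorithm represents the waiting weight by unit *cells*, stacked in one column for each weight threshold. A cell's priority is the number of cells it would block, and a cell may move to another link whenever this lowers the number. The cell obtains a link once enough waiting time has accumulated to pay for that blocking.

We cannot charge packet by packet, since the optimum forms different bundles. Instead, every setup of the optimum creates a *token*, and every setup of the algorithm consumes the newest token of the same rack pair. The key lemma says that all cells born after the newest remaining token are matched by weight that is still waiting in the optimum. Every setup is therefore paid either by a token or by the optimum's latency.

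For the lower bound, each port has a price that is the outcome of a random walk over nested time scales. Packets keep arriving on a link while the walks of its two ports move in parallel. At a hidden moment the arrivals stop and the walks become mirror images, after which the two prices always sum to $1$. The optimum serves the link just before this moment. An online algorithm serves it either too early, and must do so again, or at full price. The pairing of mirrored walks is adapted from Assadi, Jiang and Xiang [13].

### C. Organization

Section II defines the model. Sections III and IV present and analyze the algorithm, and Section V proves the lower bounds. Section VI discusses related work and Section VII concludes.

## II. Model

Each *port* is a transmitter or a receiver and belongs to a rack. A *link* joins a transmitter to a receiver. A *pair* $P$ consists of a source rack and a destination rack, and $E_P\neq\emptyset$ is the set of links between them. These links have a common integer capacity $B_P\ge1$. The pair may also have a *fixed link*, which has unlimited capacity and integer latency $\ell_P\ge1$ as in [1]. Otherwise $\ell_P=\infty$.

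Packets have unit size and arrive online. Packet $p$ has a pair, an integer release time $a_p\ge0$ and a weight $w_p\ge1$. Let $W=\sum_p w_p$.

**Slotted model.** A schedule of speed $s$ has slots $[t/s,(t+1)/s)$ for $t=0,1,\dots$, and chooses a matching of links in each slot. A chosen link of $E_P$ performs a *service*: it takes up to $B_P$ packets of $P$ released by time $t/s$ and delivers them at the end of the slot. Fixed links are not sped up.

The cost is the sum of $w_p$ times the time from release to delivery. We write ALG for the cost of the online algorithm, and OPT for the optimal offline cost at speed $1$. Clearly $W\le\mathrm{OPT}$. We may assume that the optimum uses fixed links only at release times.

**Continuous model.** Release times and fixed latencies are real. Setting up a link occupies both of its ports for time $\delta$. The link may then keep its ports for any duration and send packets one at a time, each in time $1/\rho_P$. We assume that $\delta\rho_P$ is a positive integer. An $(s_1,s_2)$-algorithm has setup time $\delta/s_1$ and rates $s_2\rho_P$.

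Here the benchmark is $\mathrm{OPT}+\delta W$. The additive term is unavoidable, because an offline schedule can set up a link before a packet arrives and an online algorithm cannot guess which link.

## III. Online Scheduling Algorithm

Fix $\varepsilon\in(0,1]$ and put
$$s=2+\varepsilon,\qquad \eta=\varepsilon/12,\qquad C=\frac{2+4\ln(1/\eta)}{\eta}.$$
We round all weights up to powers of two, which loses a factor of at most $2$. In each slot the algorithm updates its cells, runs the dispatcher, and then runs the scheduler.

### A. Cells

Packet $p$ is *new* in slot $\lceil sa_p\rceil$. It is *pending* from then until it is sent. Every pair $P$ has columns $1,2,\dots$, each a stack of cells. The update in slot $t$ has three steps.

1. Each new packet of weight $w$ puts one cell on top of each of the columns $1,\dots,w$ of its pair. Such a cell $i$ has *birth slot* $r_i=t$.
2. If $\ell_P$ is finite and divides $t$, all cells of $P$ with $r_i\le t-\ell_P$ *expire* and are deleted.
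3. While there is a pending packet $p$ such that its pair has more pending packets of weight at least $w_p$ than cells in column $w_p$, the packet $p$ is *diverted* to the fixed link.

A service of $P$ sends the $B_P$ heaviest pending packets of $P$ and deletes the top $B_P$ cells of every column of $P$. If there are fewer packets or cells, it takes all of them.

### B. Dispatcher

The cells of all pairs are also kept in one list, and each cell of $P$ has a *home* link in $E_P$. Let $\beta_v$ be the number of cells whose home contains port $v$. For $e=(u,v)$, let $\beta(e)=\beta_u+\beta_v$. The *value* of a cell $i$ with home $(u,v)$ is
$$\varphi_i=\#\{\text{cells below $i$ in the list with home at }u\}+\#\{\text{cells below $i$ in the list with home at }v\}.$$

New cells enter at the top of the list with arbitrary homes. Then, while some cell $i$ of a pair $P$ and some $e\in E_P$ satisfy $\varphi_i>\beta(e)$, the dispatcher moves $i$ to the top and makes $e$ its home.

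A move strictly lowers $\varphi_i$ and raises no other value, so the loop ends. Insertions at the top and deletions do not raise values either. Write $\beta^t$ for $\beta$ at the end of the loop in slot $t$. From that moment on, every cell $i$ of $P$ with $r_i\le t$ satisfies
$$\varphi_i\le\beta^t(e)\quad\text{for all }e\in E_P. \tag{1}$$

### C. Scheduler

The scheduler starts slot $t$ with the empty matching and scans the list from top to bottom, skipping cells that have been deleted. Let $i$ be the current cell and $P$ its pair. If a port of its home is already matched, $i$ is *blocked*.

Otherwise, let $Y(i)$ be the set of existing cells $j$ of $P$ with $r_j\ge r_i$. Let $\sigma_P$ be the slot of the latest service of $P$ so far. This may be $t$ itself, and it is $0$ if there has been no service. The *credit* of $i$ is
$$F_i=C\sum_{j\in Y(i)}\bigl(t+1-\max\{r_j,\sigma_P\}\bigr).$$
Let $I_P$ be the *income* of $P$ so far in this slot, which is initially $0$. If
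$$F_i\ge\varphi_i+I_P,$$
then $i$ is *accepted*: its home joins the matching, $I_P$ grows by $\varphi_i$, and a service of $P$ is applied at once to the packets and cells. Otherwise $i$ is *refused*.

Every service deletes a cell. After the last arrival, values are bounded and credits grow while no service occurs, so all cells are eventually deleted. The algorithm creates $W$ cells, so it is polynomial per slot for unit weights and pseudo-polynomial in general.

## IV. Competitive Analysis

Let $Q(t)$ be the number of cells at the start of the scan in slot $t$, and let $Q=\sum_tQ(t)<\infty$. Let $I$ be the total income over all pairs and slots. Let $R$ be the number of times that a cell is refused in a slot and survives that slot.

### A. From Packets to Cells

**Lemma 1.** *Only packets with a fixed link are diverted, and $\mathrm{ALG}\le3Q+W$.*

*Proof.* Fix a pair. Let $q_k$ be its number of pending packets of weight at least $k$, and let $h_k$ be the height of column $k$. Arrivals, services and diversions never increase $(q_k-h_k)^+$. An expiry in column $k$ increases it by at most $1$, and diverting a packet of weight exactly $k$ decreases it by $1$. So the number of diverted packets of weight $k$ is at most the number of cells that expire in column $k$. This gives the first claim.

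For $k$ a power of two, the columns with index in $(k/2,k]$ evolve identically, and there are at least $k/2$ of them. Hence the diverted weight is at most twice the number of expired cells. An expired cell of $P$ is counted at least $\ell_P$ times in $Q$. The time spent on fixed links therefore costs at most $2Q$.

After the update, $q_k\le h_k$ whenever a packet of weight $k$ is pending. The same grouping of columns bounds the pending weight in slot $t$ by $2Q(t)$. A packet also waits less than $1/s$ before it is new. The remaining cost is thus at most $(2Q+W)/s\le Q+W$. ∎

**Lemma 2.** $Q\le I+R+2W$.

*Proof.* A cell counted in $Q(t)$ is blocked, or accepted, or deleted in this slot, or refused and surviving. A blocked cell lies below an accepted cell whose home shares a port with its own, so it is counted in that cell's value. This bounds the blocked cells by $I$. There are at most $W$ deletions. There are also at most $W$ acceptances, since each one deletes a cell. ∎

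### B. Tokens

Fix an optimal schedule. If it uses link $e\in E_P$ in its slot $\tau$, we create a *token* of $P$ just before the scan of our slot $t=\lceil s\tau\rceil$. The token has value $\beta^t(e)$. The tokens of each pair form a stack. Every service of $P$ by the algorithm pops the newest token of $P$, if there is one. Let $V$ be the total value of all tokens.

**Lemma 3.** $V\le2Q/s+4W$.

*Proof.* The optimum uses a matching in slot $\tau$, so the tokens of that slot have total value at most $2Q(\lceil s\tau\rceil)$. Let $W_\tau$ be the weight released at time $\tau$, and set $Q(t)=0$ for $t<0$. For real $x\in[\tau-1,\tau)$, only packets released at $\tau-1$ or $\tau$ can be new in slots $\lfloor sx\rfloor+1,\dots,\lceil s\tau\rceil$. Hence
$$Q(\lceil s\tau\rceil)\le Q(\lfloor sx\rfloor)+W_{\tau-1}+W_\tau .$$
Integrate over $x$, sum over $\tau$, and use $\int Q(\lfloor sx\rfloor)\,dx=Q/s$. ∎

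A cell $i$ is *behind* if the stack of its pair holds a token created in slot $r_i$ or later. By (1),
$$\varphi_i\text{ is at most the value of every token of its pair created so far in a slot }\ge r_i. \tag{2}$$

Let $W_P^*(t)$ be the weight of the packets of $P$ that are released by time $t/s$ and not delivered by the optimum by then. Latencies in the optimum are positive integers and $s\le3$, so
$$\sum_P\sum_t W^*_P(t)\le3\,\mathrm{OPT}. \tag{3}$$

**Lemma 4.** *At any moment during or at the end of the scan in slot $t$, at most $W_P^*(t)$ cells of $P$ are not behind.*

*Proof.* Fix a column $k$ with $c\ge1$ cells that are not behind. These are its top $c$ cells. Let $i$ be the lowest of them and put $r=r_i$. A cell born in slot $r$ below $i$ would still exist and would not be behind. So $i$ was the first cell put on this column in slot $r$.

Let $A$ be the set of packets of $P$ with weight at least $k$ that are new in slots $r,\dots,t$. Let $m$ be the number of services of $P$ from slot $r$ until now. Since $i$ still exists, each of these services deleted exactly $B_P$ cells above $i$, and no cell above $i$ expired. Thus
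$$c=|A|-mB_P .$$

As $i$ is not behind, all tokens of $P$ created in slots $r,\dots,t$ have been popped, so there are at most $m$ of them. Every service by which the optimum has delivered a packet of $A$ by time $t/s$ created such a token. These services delivered at most $mB_P$ packets.

If $\ell_P$ is finite, the expiry rule gives $t-r\le2\ell_P-2$. At time $t/s$, every packet of $A$ therefore has age less than $(t-r+1)/s<\ell_P$. None of them can have been delivered by the fixed link.

So the optimum has at least $c$ undelivered packets of weight at least $k$. Summing over $k$ proves the lemma. ∎

### C. Bounding Income and Refusals

**Lemma 5.** $I\le V+6C\cdot\mathrm{OPT}$.

*Proof.* If an accepted cell is behind, its service pops a token of at least its value, by (2). Such cells contribute at most $V$.

Now fix $P$ and a slot $t$ in which some cell of $P$ is accepted while not behind. Let $i$ be the last such cell in the scan. The income from all such cells in this slot is at most $\varphi_i+I_P\le F_i$, evaluated at the turn of $i$. At that moment no cell of $Y(i)$ is behind, and
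$$F_i=C\sum_{t'=\sigma_P}^{t}\#\{j\in Y(i):r_j\le t'\}.$$

By Lemma 4, the term for $t'=t$ is at most $W^*_P(t)$. For $\sigma_P\le t'<t$, no token of $P$ has been popped since the end of slot $t'$. The cells counted in the term for $t'$ were therefore not behind at the end of slot $t'$, and this term is at most $W^*_P(t')$.

The interval $[\sigma_P,t]$ reaches back no further than the previous slot with a service of $P$, or slot $0$ if there is none. So for fixed $P$, every slot lies in at most two of these intervals. Now apply (3). ∎

**Lemma 6.** $R\le3\,\mathrm{OPT}+\eta Q+\bigl(I+(1+4\ln(1/\eta))V\bigr)/C$.

*Proof.* By Lemma 4 and (3), cells that are not behind at the end of the slot contribute at most $3\,\mathrm{OPT}$. Fix $P$. Let $R_t$ be the set of its cells that are refused in slot $t$, survive, and are behind at the end of that slot. If $R_t\ne\emptyset$, let $i$ be a member with the earliest birth slot. At the turn of $i$ we have $R_t\subseteq Y(i)$.

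*Slots with a service of $P$.* Here $C|R_t|\le F_i<\varphi_i+I_P$. A token that keeps $i$ behind stays on the stack for the whole scan. So a newer token is popped in this slot, and by (2) its value is at least $\varphi_i$. Over all pairs, these slots contribute at most $(V+I)/C$.

*Slots without a service of $P$.* Divide these slots into *runs* of consecutive slots. A new run starts at slot $0$, after every slot with a service of $P$, and at every slot in which a token of $P$ is created. The stack is the same in all scans of a run. If it is empty, the run contributes nothing.

Otherwise we associate a token with the run. If a token was created in the first slot of the run, we take that one. If not, we take a token popped in the preceding slot. Each token is associated with at most two runs, and it is at least as new as all tokens on the stack during them. Let $b$ be its value.

Every cell that is behind during the run was born by the first slot of the run, and has value at most $b$ by (2). In the $x$-th slot $t$ of the run, each cell of $R_t$ adds at least $Cx$ to $F_i$, while $I_P=0$. Hence
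$$|R_t|\le b/(Cx).$$

Within the run, the set of cells that are behind changes only by expiry. It is empty after the second expiry step that follows the first slot. So it takes at most two nonempty values. Over the slots in which it is a given set of $g$ cells, the sum of $|R_t|-\eta g$ is at most
$$\int_0^\infty\Bigl(\min\Bigl\{g,\frac b{Cx}\Bigr\}-\eta g\Bigr)^+dx=\int_{\eta g}^{g}\frac{b}{Cz}\,dz=\frac bC\ln\frac1\eta .$$
Since $g$ is at most the current number of cells of $P$, all runs of all pairs contribute at most $\eta Q+4V\ln(1/\eta)/C$. ∎

Combining the lemmas gives the upper bound.

**Theorem 1.** *In the slotted model, for every $\varepsilon\in(0,1]$, the algorithm with speed $2+\varepsilon$ is $O(\varepsilon^{-2}\log(2/\varepsilon))$-competitive.*

*Proof.* Lemmas 2, 5 and 6, the bound $W\le\mathrm{OPT}$ and the choice of $C$ give
$$(1-\eta)Q\le(1+\eta)V+(6C+11)\,\mathrm{OPT}.$$
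We have $2/s\le1-\varepsilon/3=1-4\eta$, so Lemma 3 gives $V\le(1-4\eta)Q+4\,\mathrm{OPT}$. Since $(1-\eta)-(1+\eta)(1-4\eta)\ge2\eta$, we obtain
$$2\eta Q\le(6C+16)\,\mathrm{OPT}.$$
Lemma 1 completes the proof. ∎

### D. Continuous Time

**Corollary 1.** *Let $\varepsilon\in(0,1]$ and $1/s_1+1/s_2\le1/(2+\varepsilon)$. In the continuous model, there is a deterministic $(s_1,s_2)$-algorithm with cost $O(\varepsilon^{-2}\log(2/\varepsilon))\cdot(\mathrm{OPT}+\delta W)$.*

*Proof.* Scale time so that $\delta=1$, and put $B_P=\rho_P$. Round release times up to integers and fixed latencies up to positive integers. A slot of length $1/(2+\varepsilon)$ has room for a setup followed by $B_P$ packets, so we can run the algorithm of Theorem 1. Rounding release times adds at most $W$ to its cost.

It remains to turn a continuous schedule into a slotted one. Suppose a link occupies its ports during $[x,x')$. For each integer $j\ge0$, at most $B_P$ packets start transmission on it in $[x+1+j,x+2+j)$. If there are any, send them on the same link in slot $\lceil x\rceil+j+2$. They are released by then, and each is delivered at most $3$ time units later than before.

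In this case $\lceil x\rceil+j\in[x,x')$. So all links used in a slot $\tau+2$ occupied their ports at time $\tau$, and they form a matching. Packets on fixed links lose at most one unit of latency. The slotted optimum is therefore at most $\mathrm{OPT}+3W$. ∎

This algorithm reconfigures all ports simultaneously, although the optimum need not.

## V. Lower Bounds

Fix $s<2$ and an odd integer $H\ge3$ with $s<2H/(H+1)$.

### A. Walks and Prices

Consider the simple random walk on $\{0,\dots,H\}$, absorbed at both ends. Let $g_m(d)$ be the probability that, starting from $1$, it reaches $m$ within $d$ steps. For $m<H$, let $f_m(d)$ be the probability that, starting from $m$, it reaches $0$ within $d$ steps without visiting $m+1$. By the gambler's ruin formula, $g_m(d)\to1/m$ and $f_m(d)\to1/(m+1)$ as $d\to\infty$. Also, $g_m(d)$ is nonincreasing in $m$. Define
$$\mu=\frac1L\sum_{d=0}^{L-1}\Bigl(g_H(L-d)+\sum_{H/2<m<H}g_m(d)f_m(L-d)\Bigr).$$
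As $L\to\infty$, $\mu$ tends from below to
$$\frac1H+\sum_{H/2<m<H}\frac1{m(m+1)}=\frac2{H+1}>\frac sH .$$
Fix $L$ so that $\gamma=(\mu-s/H)/4>0$. Then fix $M$ with $3L(1+\ln M)/M\le\gamma$. The only growing parameter is $K$, a multiple of $M$ with $K\ge1/\gamma$.

**Blocks.** Let $T_d=K(2K)^{L-d}$. The interval $[0,T_0)$ is the block of depth $0$. A block of depth $d<L$ has length $T_d$ and consists of $K$ equal *rounds*. The two halves of each round are blocks of depth $d+1$. Blocks of depth $L$ are *leaves* and have length $K$.

**Colors.** Every non-leaf block has colors $1,\dots,K$. Split both its colors and its rounds into consecutive groups of $M$. In each group, a uniformly random bijection gives every color its *last round*. These bijections are independent, and they are the only randomness in the input. A color is *active* from the first round of its group through its last round. It is *dead* in all later rounds of the block.

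**Vertices.** A vertex consists of a side (left or right), a start depth $a\in\{0,\dots,L-1\}$, and vectors $z^0,\dots,z^{L-1}\in\{\pm1\}^{\{0,\dots,K\}}$.

A vertex $v$ has a *direction* $\xi_v(J)$ in every block $J$, equal to $1$ at depth $0$. Let $J'$ be the first half ($\sigma=1$) or second half ($\sigma=-1$) of a round of a depth-$d$ block $J$. Then
$$\xi_v(J')=\xi_v(J)\cdot\sigma\cdot z^d_0\prod_{c\text{ dead in this round}}z^d_c .$$

The *height* $X_v$ is $0$ at depths below $a$ and is $1$ at depth $a$. At greater depths, $X_v(J')=X_v(J)+\xi_v(J')$ if $0<X_v(J)<H$, and $X_v(J')=X_v(J)$ otherwise. The *price* of $v$ during a leaf is its height there divided by $H$.

For every outcome of the bijections, the following two facts hold.

- **(a)** For a fixed leaf and a uniformly random vertex, the directions along the path to the leaf are independent uniform signs, independent of $a$. This is due to the factors $z_0^d$. In particular, the average price is $1/H$ at all times.
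- **(b)** For a fixed vertex and a uniformly random leaf in a fixed round of $J$, the directions below $J$ are independent uniform signs. This is due to the factors $\sigma$.

**Partners.** Vertex $v$ has *record* $m\ge1$ at $J$ if $X_v(J)=m$ and its height is smaller at all proper ancestors of $J$. If $J$ has depth $d<L$, this depends only on the *prefix* $(a,z^0,\dots,z^{d-1})$, as does $\xi_v(J)$. By (a), summing over the start depth, a fraction $g_m(d)/L$ of the prefixes have record $m$ at $J$.

Call $u$ *high* at $J$ if it has a record $m$ there with $H/2<m<H$. For each such $m$, we have $g_m(d)\le g_{H-m}(d)$. So we can choose an injection from the prefixes with record $m$ at $J$ to those with record $H-m$. We choose it by a fixed rule from these two sets.

The *$c$-partner* $v$ of a high vertex $u$ is defined as follows. It lies on the other side, and its prefix is the image of the prefix of $u$. Its vectors $z^{d+1},\dots,z^{L-1}$ are those of $u$. Its vector $z^d$ is that of $u$, with $z^d_c$ negated and $z^d_0$ multiplied by $\xi_u(J)\xi_v(J)$. For fixed $J$ and $c$, the high vertices and their $c$-partners form a matching.

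A leaf inside $J$ is *free* for $u$ if, on the path from $J$ to this leaf, the height of $u$ reaches $0$ without visiting $m+1$. By (b), the free leaves cover exactly
$$b_u=f_m(L-d)\,T_d/K$$
unit slots in each round of $J$.

**Lemma 7.** *Let $u$ be high at $J$, and let $v$ be its $c$-partner.*

1. *In rounds where $c$ is dead, the prices of $u$ and $v$ sum to $1$.*
2. *Consider a leaf that is free for $u$, in a round where $c$ is not dead. For both $u$ and $v$, the maximum height on the path from depth $0$ to this leaf is below $H$ and is first attained at $J$.*

*Proof.* By construction, $u$ and $v$ have opposite directions in all blocks inside a round where $c$ is dead. They have equal directions in all blocks inside the other rounds.

In the first case their heights, which sum to $H$ at $J$, keep this sum. In the second case, $v$ stays $2m-H$ below $u$ until $v$ is absorbed at $0$. Hence $u$ never exceeds $m$, and $v$ never exceeds $H-m$. ∎

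### B. The Input and the Offline Schedule

The input consists of *demands* of two kinds.

- For each block $J$ of depth $d<L$, each color $c$ and each $u$ high at $J$, there are $b_u$ demands between $u$ and its $c$-partner. Each of them releases $T_0/T_d$ unit-weight packets at the start of every round in which $c$ is active.
- For each leaf and each vertex $v$ of height $H$ in it, there are $K$ demands between $v$ and a private dummy vertex on the other side. Dummy vertices have price $0$. Each such demand releases $T_0/T_L$ packets once, one demand at each integer time of the leaf.

Next we give every demand a link of its own. Label a demand by its block, its color (if any), and its index among the $b_u$ or $K$ parallel demands. There are at most $Z=(L+1)T_0$ possible labels. Assign them distinct shifts in $\mathbb Z_Z$ in advance.

Replace each vertex by $Z$ ports, which inherit its price. Replace a demand with shift $h$ by $Z$ demands, joining copy $i$ of its left end to copy $i+h$ of its right end. Distinct demands now use distinct links.

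Every port is its own rack, all links exist, and the capacity is $MT_0$. Let $n$ be the number of non-dummy ports. The network is then an $n\times n$ switch, with $n=2^{O(K)}$. Put $U=nT_0$.

**Lemma 8.** *There are $\mu U$ demands, and $\mathrm{OPT}\le UT_0M^2/K$.*

*Proof.* There are $T_0/T_d$ blocks of depth $d<L$, each with $K$ colors. They yield $U\sum_m g_m(d)f_m(L-d)/L$ demands in total. By (a), the leaves yield $U\sum_a g_H(L-a)/L$ demands. The sum of these quantities is $\mu U$, and $\mu U\le U$.

Serve each leaf demand at its release. Serve the $b_u$ demands of $(J,c,u)$ in the last round of $c$, one in each slot that is free for $u$. All $Z$ copies of a demand are served together.

Consider a non-dummy vertex in a given slot. If its maximum height on the current path is $H$, then by Lemma 7 it is used only for a leaf demand. Otherwise it can be used only by the block where this maximum is first attained. Exactly one color of that block is in its last round, and the partners of this color form a matching. The schedule is therefore feasible.

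A demand of depth $d<L$ has at most $M$ releases, and each waits at most $M$ rounds. It costs at most $M\cdot(T_0/T_d)\cdot MT_d/K=T_0M^2/K$. A leaf demand costs $T_0/K$. ∎

### C. The Online Cost

We allow the algorithm more power, so as to cover both models. A *connection* on a link occupies both ports from some time $x$ until at least $x+1/s$. From time $x+1/s$ until it ends, it can deliver any number of released packets instantly. Whether a connection starts at time $x$ depends only on the releases up to time $x$.

**Lemma 9.** *Every deterministic online algorithm has expected cost at least $\gamma^2UT_0$.*

*Proof.* For each demand, consider the connection that delivers its last packet, and let $x$ be its start time. Let $J$ be the block of the demand. Let $\theta$ be the end of the last round of its color or, for a leaf demand, the start of the leaf. Call the demand

- *early* if $x<\theta$;
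- *priced* if $[x,x+1/s]$ lies between $\theta$ and the end of $J$;
- *late* otherwise.

*Priced demands.* During the setup of a priced demand, the prices of its two ports sum to $1$. This holds by Lemma 7, or directly for leaf demands. By (a), the sum of all port prices, integrated over $[0,T_0)$, is $U/H$. So at most $sU/H$ demands are priced.

*Early leaf demands.* The connection of such a demand starts before the leaf and lasts until the leaf begins. There is at most one for each non-dummy port and leaf, hence at most $U/K\le\gamma U$ in total.

*Other early demands.* Fix a round $[\theta-\Delta,\theta)$ of a depth-$d$ block $J$, where $\Delta=T_d/K\ge2$. Suppose $k$ colors are active in it. Condition on the bijections of all other blocks, and on the colors of $J$ whose last rounds came earlier, together with those rounds. This determines the input before time $\theta$, and hence all connections that start before $\theta$. The color whose last round is the present one is still uniform among the $k$ active colors.

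An early demand of that color has a connection that starts before $\theta$ and ends no earlier than $\theta-\Delta$. Each high port has at most $s\Delta+2\le3\Delta$ such connections, and each of their links belongs to at most one demand. So the expected number of these early demands at the port is at most $3\Delta/k$.

Within each group of rounds, $k$ takes the values $M,\dots,1$. Summing over rounds, ports and blocks bounds the expected number of these demands by $3LU(1+\ln M)/M\le\gamma U$.

*Late demands.* In expectation, at least $(\mu-s/H-2\gamma)U=2\gamma U$ demands are late. All packets of the final release of a late demand that leave with its last packet are delivered after the end of $J$. To make this apply to the entire release, we may assume that a connection delivers every waiting packet of its link as soon as it can, which only lowers the cost.

The final releases of the demands of a block are spread evenly over $K$ equally spaced times. So at most $\gamma U$ demands have their final release less than $\gamma T_d$ before the end of their block, where $d$ is its depth. Every other late demand costs at least $(T_0/T_d)\cdot\gamma T_d=\gamma T_0$. In expectation there are at least $\gamma U$ of them. ∎

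**Theorem 2.** *For every fixed $s<2$, every randomized online algorithm with speed $s$ in the slotted model has competitive ratio $\Omega(\log n)$ against an oblivious adversary. This holds on an $n\times n$ switch with unit weights and a suitable common capacity. In the continuous model, the same bound holds relative to $\mathrm{OPT}+\delta W$ for every fixed $s_1<2$ and any $s_2$.*

*Proof.* Average Lemma 9 over the algorithm's random choices. With Lemma 8, some input gives ratio at least $\gamma^2K/M^2$. Taking the largest $K$ that fits the switch gives $K=\Omega(\log n)$.

For the continuous model, choose $\zeta>0$ with $s=(1+\zeta)s_1<2$. Let one time unit of the construction last $(1+\zeta)\delta$. Choose the rate so that a full bundle takes time at most $\zeta\delta$. The offline schedule remains feasible, and its slotted cost is at least $\delta W$. A setup of the algorithm takes $1/s$ time units, so Lemma 9 applies. ∎

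### D. Dispatching on Arrival

Now let all capacities be $1$ and let there be no fixed links. This is the model of [1] with unit delays on reconfigurable links and no other delays. An algorithm *dispatches on arrival* if it irrevocably assigns each packet to a link before seeing the next packet.

**Theorem 3.** *For every fixed $s<2$, no randomized algorithm with speed $s$ that dispatches on arrival has a constant competitive ratio for weighted latency on two-tiered networks with unit capacities.*

*Proof.* We modify the construction so that every round has $M$ colors of its own. Each $z^d$ now has $KM+1$ coordinates. In each round one color, chosen uniformly and independently, is *lucky* and is never dead. The other $M-1$ are dead from the start of that round to the end of the block. Directions, prices and partners are defined as before. Facts (a) and (b) and Lemma 7 still hold, since they do not depend on how dead colors are chosen.

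At the start of each round of a block of depth $d<L$, every high vertex $u$ receives $b_u$ packets of weight $T_0/T_d$. Each may use any of the $M$ links from $u$ to its partners in the colors of this round. Each leaf demand becomes one packet of weight $T_0/T_L$ with a single possible link. Simultaneous packets are presented in order of increasing depth.

To realize these options by racks, give each nonempty set $S$ of at most $M$ left–right vertex pairs its own shift $h_S\in\mathbb Z_Z$, where $Z$ is now the number of such sets. Source rack $i$ holds copy $i$ of all left vertices, and destination rack $i$ holds copy $i$ of all right vertices. The links between source $i$ and destination $i+h_S$ are the copies of the pairs in $S$. A packet with option set $S$ is replaced by $Z$ packets, one for each of these rack pairs. The network does not depend on the lucky colors. With $U$ defined as before, there are $\mu U$ packets.

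The offline schedule sends each non-leaf packet on its lucky link, in a free slot of its round, and each leaf packet at its release. It is feasible by the argument of Lemma 8 and costs at most $UT_0/K$.

The lucky color of a round is independent of everything presented up to and including that round's packets. So in expectation the algorithm assigns at most $U/M\le\gamma U$ packets to lucky links. Any other packet that is delivered by the end of its block occupies, for time $1/s$, two ports whose prices sum to $1$. There are at most $sU/H$ such packets.

Hence at least $2\gamma U$ packets in expectation are delivered after the end of their blocks. As in Lemma 9, the expected cost is at least $\gamma^2UT_0$. The ratio is at least $\gamma^2K$, which is unbounded. ∎

## VI. Related Work

The two-tiered model is due to Kulkarni, Schmid and Schmidt [1], whose analysis builds on the dual fitting of Anand, Garg and Kumar [8]. Dinitz and Moseley [3] obtain a constant ratio at speed $2+\varepsilon$ in single-tier networks, and show that some extra speed is needed. Jäger, Lindermayr and Zondervan [4] recently reached speed $2+\varepsilon$ for graph scheduling without knowing job sizes. Jahanjou, Rajaraman and Stalfa [14] approximate response times on a switch offline. In these results for switches and graphs, packets do not share the cost of a setup. Chuang et al. [15] show that speedup essentially $2$ is necessary and sufficient to emulate an output-queued switch exactly. Theorem 2 concerns a much weaker goal, namely approximating the switch's own optimum within any constant factor.

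For reconfiguration delays, Bojja Venkatakrishnan, Alizadeh and Viswanath [5] maximize the data sent in a given time window. Schwartz, Singh and Yazdanbod [6] extend this to online arrivals. They also observe that an online algorithm needs extra time of order $\delta$. Wang and Javidi [7] give throughput-optimal policies for stochastic traffic.

On a single server, unlimited bundles give broadcast scheduling, where speed $1+\varepsilon$ suffices for a constant ratio [10]. Im and Moseley [12] give constant-competitive algorithms with extra resources for limited bundles. Neither result involves matching constraints or a choice of links.

Our algorithm borrows several ideas. Favoring late arrivals goes back to Edmonds and Pruhs [9], and is used for broadcasts in [10]. Letting a job move to the end of another virtual queue, so that its position only improves, comes from SelfishMigrate [11]. Our values are a two-tiered version of the monotone prices for graph scheduling in [4], and the view of the analysis as a balance of income and expenses also appears there. We add the cells, the token argument that compares different bundlings, and the credit rule that produces integral services deterministically.

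Assadi, Jiang and Xiang [13] prove that the greedy algorithm is optimal for single-pass semi-streaming matching. They use gambler's ruin walks with delayed starts, pair walks whose maxima are complementary, and continue them as mirror images. We use the same device. In our setting the walks also describe nested intervals of time, and each pair changes from a parallel to a mirrored coupling at a hidden moment. The parallel phase is what makes the offline schedule possible.

## VII. Conclusion

In slotted two-tiered networks with equal capacities within each rack pair, a constant competitive ratio is possible at every speed above $2$ and at no speed below $2$. Randomization does not move this threshold. The behavior at speed exactly $2$ remains open. In continuous time, with one speedup for both setup and transmission, we place the threshold between $2$ and $4$ but do not determine it. It is also open whether a constant speedup suffices when the links of one rack pair have widely different rates.
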